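# Arc tolerance analysis for network flow problems by node elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sokkalingam and Sharma showed that, in the separable convex cost flow problem, two nonsingleton shortest distances determine which cost functions can be placed on an arc without disturbing a given optimal flow. They also showed that all these distances can be found in $O(n^3)$ time, where $n$ is the number of nodes. We give a simpler proof. In any network with real arc costs and no negative cycle, one recurrence of Floyd–Warshall type, applied in a three-way recursion, finds the distances in $O(n^3)$ time and $O(n^2)$ storage. It needs no node potentials, shortest path trees, or shortest path subroutine. The tolerance sets of all $m$ arcs follow in $O(m+n^3)$ time, which is $O(n^3)$ without parallel arcs, provided each marginal cost can be evaluated in constant time.

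## 1. Introduction

Let $G=(N,A)$ be a directed network with $n$ nodes and $m$ arcs, in which each arc has a capacity and a convex cost function. The separable convex cost flow (SCCF) problem asks for a cheapest flow that meets prescribed supplies and demands. Given an optimal flow $\bar x$, arc tolerance analysis asks, for each arc separately, which convex functions may replace its cost function so that $\bar x$ stays optimal.

For linear costs, Shier and Witzgall [9] computed tolerance intervals relative to an optimal basis. Under degeneracy these may be smaller than the intervals of the flow itself. Sokkalingam and Sharma [10], who survey the earlier literature, gave an exact answer for convex costs. The tolerance set of arc $(k,l)$ is determined by the *nonsingleton* shortest distances between $k$ and $l$ in the residual network, that is, by the cheapest paths with at least two arcs [10, Theorem 3.5]. These distances can be found for all pairs in $O(n^3)$ time [10, Theorem 4.2].

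The work lies in the second statement. The proof in [10] makes the costs nonnegative with node potentials and builds a shortest path tree from every node. It then deletes each arc at the root in turn and repairs the detached subtree with Dijkstra's algorithm. Agarwal and Ramachandran [1, Section 2.2.1] find shortest paths avoiding a first arc in a similar way, using a procedure of Demetrescu et al. [3]. A folklore variant runs Dijkstra's algorithm with two labels per node, having different first arcs. It too needs potentials, as well as an argument that the discarded labels are harmless.

The work closest to ours is that of Harada and Terao [6] on replacement paths. They eliminate nodes by Floyd–Warshall updates and share the eliminations through recursive halving. The $O(n^3)$ bound can be deduced from their Lemma 13, with $f=2$ and $R=\emptyset$, and their Corollary 11. That route keeps, for each pair of nodes, a list of the three best paths with distinct first arcs. It proves that the truncated lists suffice and can be updated, and it answers each query by a shortest path computation in an auxiliary graph.

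In this paper we show that one number per ordered pair is enough. We record the cheapest way to go from $i$ to $j$ through *at least one* eliminated node, and never merge this number with the cost of arc $(i,j)$. When only $i$ and $j$ remain, the number is the answer. To reach every pair, we split the nodes into three parts, eliminate each part in turn, and recurse on the other two. The time is cubic because $3(2/3)^3<1$.

The ingredients are not new. The update is Floyd's [5], used to eliminate nodes as in [6]. The three-way recursion is the case $\alpha=3$ of one that Harvey [7, Section 3] used for matchings. Durfee et al. [4] keep original edges apart from those created by elimination, in their recursion on Schur complements. Our contribution is the short proof obtained by combining these ideas.

Section 2 fixes notation and recalls the optimality condition. Section 3 derives the tolerance sets, essentially as in [10]. Section 4 contains the algorithm and its analysis, and Section 5 gives closing remarks.

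## 2. Notation and background

The SCCF problem is to minimize $\sum_{(i,j)\in A}C_{ij}(x_{ij})$ subject to

$$\sum_{j:(i,j)\in A}x_{ij}-\sum_{j:(j,i)\in A}x_{ji}=s_i\quad(i\in N),\qquad 0\le x_{ij}\le u_{ij}\quad((i,j)\in A).\tag{2.1}$$

We assume that $n\ge2$, that there are no loops, and that $u_{ij}>0$. Every cost function, original or perturbed, is finite and convex on an open interval containing $[0,u_{ij}]$. To name arcs by their ends, we suppose that at most one arc of $G$ joins any two nodes; Remark 4.4 removes this convention. An addition or comparison of real numbers takes unit time.

**2.1. Nonsingleton distances.** Walks, paths, and cycles are directed. Paths and cycles do not repeat nodes. A closed walk decomposes into cycles, so in a network without negative cycles, cutting a closed subwalk out of a walk does not increase its cost.

For $k\ne l$, let $\tilde d_k(l)$ be the least cost of a path from $k$ to $l$ with at least two arcs, or $\infty$ if there is none. Equivalently, it is the distance from $k$ to $l$ after the arcs joining these two nodes are deleted.

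**2.2. The residual network.** Fix a feasible flow $\bar x$. The *marginal costs* $C_{ij}^-\le C_{ij}^+$ are the left and right derivatives of $C_{ij}$ at $\bar x_{ij}$. Each arc $(i,j)\in A$ contributes to the residual network $G(\bar x)$

- an arc $(i,j)$ of cost $c_{ij}=C_{ij}^+$, if $\bar x_{ij}<u_{ij}$;
- an arc $(j,i)$ of cost $c_{ji}=-C_{ij}^-$, if $\bar x_{ij}>0$.

If both are present, they form a *trivial* cycle, of cost $C_{ij}^+-C_{ij}^-\ge0$. No other cycle contains both.

**2.3. The optimality condition.** The following criterion is classical [8]. We include the usual proof.

**Theorem 2.1.** *A feasible flow $\bar x$ is optimal if and only if $G(\bar x)$ has no negative cycle.*

*Proof.* A cycle of cost $w<0$ is not trivial. Sending a small amount $\theta>0$ around it preserves (2.1) and changes the objective by $\theta w+o(\theta)<0$.

Conversely, suppose there is no negative cycle, and let $y$ be feasible. For each $(i,j)\in A$, put flow $|y_{ij}-\bar x_{ij}|$ on the residual arc $(i,j)$ if $y_{ij}>\bar x_{ij}$, and on the residual arc $(j,i)$ if $y_{ij}<\bar x_{ij}$. This gives a nonnegative circulation $z$ in $G(\bar x)$. Such a circulation is a nonnegative combination of cycles [2, Chapter 3], so $c\cdot z\ge0$. By convexity, the cost of $y$ minus the cost of $\bar x$ is at least $c\cdot z$. □

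## 3. Arc tolerance analysis

Let $\bar x$ be optimal, fix $(k,l)\in A$, and measure distances in $G(\bar x)$. A convex function $\hat C$ is a *valid perturbation* of $C_{kl}$ if $\bar x$ stays optimal when $\hat C$ replaces $C_{kl}$. Write $\hat C^-\le\hat C^+$ for its one-sided derivatives at $\bar x_{kl}$.

**Lemma 3.1.** *The function $\hat C$ is valid if and only if both of the following hold:*

(a) *$\hat C^+\ge-\tilde d_l(k)$ if $\bar x_{kl}<u_{kl}$;*

(b) *$\hat C^-\le\tilde d_k(l)$ if $\bar x_{kl}>0$.*

*Proof.* The replacement changes only the costs of the residual arcs $(k,l)$ and $(l,k)$. Cycles that use neither arc stay nonnegative, and the trivial cycle is nonnegative by convexity. The remaining cycles are of two kinds.

If $\bar x_{kl}<u_{kl}$, there are those formed by $(k,l)$ and a nonsingleton path from $l$ to $k$. Their least cost is $\hat C^++\tilde d_l(k)$. If $\bar x_{kl}>0$, there are those formed by $(l,k)$ and a nonsingleton path from $k$ to $l$. Their least cost is $-\hat C^-+\tilde d_k(l)$. Now apply Theorem 2.1. □

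Put $I^+=[-\tilde d_l(k),\infty)$ and $I^-=(-\infty,\tilde d_k(l)]$, where an infinite distance makes the interval the whole real line. Since $\hat C^-\le\hat C^+$, the lemma can be restated as follows.

**Theorem 3.2.** *For an optimal flow $\bar x$, a convex function $\hat C$ is a valid perturbation of $C_{kl}$ exactly when*

1. *at least one of $\hat C^-,\hat C^+$ lies in $I^+$, in the case $\bar x_{kl}=0$;*
2. *at least one of $\hat C^-,\hat C^+$ lies in $I^-$, in the case $\bar x_{kl}=u_{kl}$;*
3. *$\hat C^+\in I^+$ and $\hat C^-\in I^-$, in the case $0<\bar x_{kl}<u_{kl}$.*

This is [10, Theorem 3.5], with a misprint corrected: case (2) there has $\tilde d_l(k)$ in place of $\tilde d_k(l)$. The intervals that occur constitute the *tolerance set* of the arc. For linear costs, the exact range of the cost coefficient is $I^+$, $I^-$, or $I^+\cap I^-$, respectively.

## 4. Algorithm for the nonsingleton distances

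Throughout this section we consider any network on $N$ with real arc costs $c_{ij}$ and no negative cycle. We put $c_{ij}=\infty$ if there is no arc $(i,j)$.

**4.1. Detours.** Let $V\subseteq N$, and let $i,j$ be distinct nodes of $V$. A *$V$-detour* from $i$ to $j$ is a walk from $i$ to $j$ that has at least one interior node and has all its interior nodes outside $V$. Let $b^V_{ij}$ be the least cost of such a walk, or $\infty$ if there is none.

A finite minimum is attained by a path. Indeed, only interior nodes can be repeated. Cutting out the subwalk between two occurrences of a node leaves one occurrence, so the result is still a $V$-detour, and it costs no more. Consequently,

$$b^N_{ij}=\infty,\qquad b^{\{k,l\}}_{kl}=\tilde d_k(l).\tag{4.1}$$

Thus the table $b^V$ is known for $V=N$, and we want it for every two-element set $V$.

**4.2. The elimination step.**

**Lemma 4.1.** *If $t\in V$ and $i,j$ are distinct nodes of $V-t$, then*

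$$b^{V-t}_{ij}=\min\Big\{\,b^V_{ij},\ \min\{c_{it},b^V_{it}\}+\min\{c_{tj},b^V_{tj}\}\Big\}.\tag{4.2}$$

*Proof.* A $V$-detour from $i$ to $j$ is a $(V-t)$-detour. So is the concatenation of a walk from $i$ to $t$ and a walk from $t$ to $j$, if each is an arc or a $V$-detour. This proves "$\le$".

For "$\ge$", suppose the left side is finite and take a path attaining it. If the path misses $t$, it is a $V$-detour. Otherwise $t$ cuts it into two pieces, each an arc or a $V$-detour. □

Passing from $b^V$ to $b^{V-t}$ by (4.2) is called *eliminating* $t$. It takes $O(|V|^2)$ time.

**4.3. The algorithm.** Call Algorithm 4.1 with $V=N$ and with all entries of $b$ equal to $\infty$.

```
procedure reduce(V, b);
begin
    if V has two nodes k, l then
        record b[k,l] for the pair (k,l) and b[l,k] for the pair (l,k)
    else begin
        split V into three parts whose sizes differ by at most one;
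        for each of the three parts S do begin
            b' := a copy of b;
            eliminate the nodes of S from b', one at a time, by (4.2);
            reduce(V - S, b');
        end;
    end;
end.
```

*Algorithm 4.1*

*Correctness.* If $|V|\ge3$, all three parts are nonempty, so $2\le|V-S|<|V|$ and the recursion terminates. By (4.1) and Lemma 4.1, every call receives $b=b^V$. Hence, by (4.1) again, every recorded value is correct. Any two nodes of $V$ miss one of the three parts, and so lie together in one of the sets $V-S$. By induction, every pair is reached.

*Time and storage.* Each part has at least $(|V|-2)/3$ nodes, so

$$|V-S|-2\le\tfrac23\,(|V|-2).$$

A call at depth $h$ with $|V|\ge3$ therefore has $|V|\le3(|V|-2)\le3(2/3)^hn$. It makes three copies and $|V|$ eliminations. These take $O(|V|^3)$ time, which also covers any two-node calls it makes. There are at most $3^h$ calls at depth $h$, so the total time is of order at most

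$$\sum_{h\ge0}3^h\left(\tfrac23\right)^{3h}n^3=n^3\sum_{h\ge0}\left(\tfrac89\right)^h=9n^3.\tag{4.3}$$

Only one call per depth is active at a time, and it holds $O(|V|^2)$ numbers. The storage is therefore of order at most $\sum_{h\ge0}(4/9)^hn^2=O(n^2)$. We have proved the following.

**Theorem 4.2.** *In a network with $n$ nodes, real arc costs, and no negative cycle, Algorithm 4.1 finds the nonsingleton shortest distances between all pairs of nodes in $O(n^3)$ time and $O(n^2)$ storage.*

By Theorem 2.1, this applies to the residual network of an optimal flow. Theorem 3.2 then gives the tolerance sets.

**Corollary 4.3.** *Under the conventions of Section 2, suppose that an optimal SCCF flow is given and that each marginal cost can be evaluated in constant time. Then the tolerance sets of all arcs can be found in $O(n^3)$ time.*

**Remark 4.4.** Suppose several arcs of $G$ may join the same two nodes, in either direction. Each contributes its own residual arcs, and Theorem 2.1 is unchanged. In Lemma 3.1, a nontrivial cycle may now also be closed by a single residual arc coming from another arc of $G$. So, for $\{p,q\}=\{k,l\}$, we replace $\tilde d_p(q)$ by the minimum of $\tilde d_p(q)$ and the costs of all such residual arcs from $p$ to $q$. The proof is otherwise the same.

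To compute these values, store the two cheapest residual arcs for each ordered pair, and run Algorithm 4.1 on the cheapest ones. The total time is $O(m+n^3)$. This is $O(n^3)$ if $G$ has no parallel arcs, even when it has oppositely directed ones.

## 5. Concluding remarks

The analysis of [10] has been reduced to the recurrence (4.2) and the geometric series (4.3). Negative costs, ties, and cycles of cost zero need no separate treatment. The algorithm does not exploit sparsity, so it does not recover the $O(nm+n^2\log n)$ implementation mentioned, without proof, at the end of [10].

The recursion can, however, benefit from faster algorithms for dense networks. The following extension is not needed for the results above.

**Proposition 5.1.** *Fix $\gamma\ge2.71$. Suppose that all-pairs shortest distances can be found deterministically in $O(n^\gamma)$ time in $n$-node networks with real costs and no negative cycle. Then so can all nonsingleton shortest distances.*

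*Proof.* We eliminate a whole part $S$ at once. Put $a_{ij}=\min\{c_{ij},b^V_{ij}\}$. Form a network $H$ on $S$ and two copies $i',i''$ of each $i\in V-S$. For distinct $p,q\in S$ and $i\in V-S$, include arcs $(i',p)$, $(p,q)$, and $(p,i'')$, with costs $a_{ip}$, $a_{pq}$, and $a_{pi}$, whenever these are finite.

A cycle of $H$ expands into a closed walk of the original network, so it is nonnegative. For $i\ne j$, a path from $i'$ to $j''$ expands into a $(V-S)$-detour of the same cost. Conversely, a $(V-S)$-detour that is a path either is a $V$-detour or is cut by its nodes in $S$ into arcs and $V$-detours. Hence

$$b^{V-S}_{ij}=\min\{b^V_{ij},\ \operatorname{dist}_H(i',j'')\}.$$

Since $H$ has at most $2|V|$ nodes, each call takes $O(|V|^\gamma)$ time apart from its recursive calls. The ratio $8/9$ in (4.3) becomes $3(2/3)^\gamma$, which is less than $1$. □

## References

[1] U. Agarwal and V. Ramachandran, *Finding k simple shortest paths and cycles*, arXiv:1512.02157.

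[2] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications*, Prentice Hall, New Jersey, 1993.

[3] C. Demetrescu, M. Thorup, R. A. Chowdhury, and V. Ramachandran, *Oracles for distances avoiding a failed node or link*, SIAM J. Comput. **37** (2008), no. 5, 1299–1318.

[4] D. Durfee, R. Kyng, J. Peebles, A. B. Rao, and S. Sachdeva, *Sampling random spanning trees faster than matrix multiplication*, arXiv:1611.07451.

[5] R. W. Floyd, *Algorithm 97: Shortest path*, Comm. ACM **5** (1962), no. 6, 345.

[6] K. Harada ⓡ T. Terao, *A simple optimal algorithm for directed multi-failure replacement paths*, arXiv:2611.29061, 2026.

[7] N. J. A. Harvey, *Algebraic structures and algorithms for matching and matroid problems (preliminary version)*, arXiv:cs/0601026, 2006.

[8] R. T. Rockafellar, *Network Flows and Monotropic Optimization*, John Wiley & Sons, New York, 1984.

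[9] D. R. Shier and C. Witzgall, *Arc tolerances in shortest path and network flow problems*, Networks **10** (1980), no. 4, 277–291.

[10] P. T. Sokkalingam and P. Sharma, *A combinatorial arc tolerance analysis for network flow problems*, J. Appl. Math. Decis. Sci. **2005** (2005), no. 2, 83–94.
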